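# Charting the Multiverse: River with Parallel Universe Tiebreaking in NC, and in Quadratic Word-RAM Time from Sorted Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

The *River* voting method builds a tree from the pairwise majority margins of an election and elects its root. When margins are tied, *Parallel Universe Tiebreaking* (PUT) elects every alternative that wins under some tiebreak. Malanowski showed that the River PUT winners among $n$ alternatives can be determined in $O(n^5)$ time. Döring, Malanowski, and Neubert gave a second polynomial algorithm.

We reduce the runtime to $O(n^2)$ on a word RAM, given the edges sorted by margin. Within this time, our deterministic algorithm finds all winners and a winning River diagram for each of them. For polynomially many voters the bound includes the sorting, and it is optimal when the input is the matrix of margins.

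We also strengthen membership in P to membership in NC: deciding whether an alternative is a River PUT winner is in $\mathrm{AC}^2$, and it is NL-hard. In contrast, deciding whether an *edge* appears in some River diagram is NP-complete. Thus the exact union of all River diagrams, which both earlier works ask for, cannot be computed in polynomial time unless P = NP.

# 1 Introduction

## Motivation

A voting method is *neutral* if the names of the alternatives have no influence on the outcome. Methods that process majority margins from largest to smallest must decide what to do with equal margins, and a tiebreak fixed in advance usually destroys neutrality. PUT restores it by considering all tiebreaks. There can be exponentially many of them, so it matters how much computation this fairness costs.

## A Chronological Account of Earlier Work

For Ranked Pairs, Brill and Fischer showed that recognizing a PUT winner is NP-complete [BF12]. Csar, Lackner, and Pichler proved that Ranked Pairs is P-complete even with a fixed tiebreak, while the Schulze method is NL-complete [CLP18].

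River was proposed by Heitzig in 2004 and analyzed by Döring, Brill, and Heitzig [DBH26]. Malanowski proved that River with PUT is in P [Mal25]. His algorithm computes the *semi-River diagram*, a supergraph of all River diagrams, in $O(n^5)$ time. From it, he extracts a promising tiebreak for each alternative. He also computes a single run of River from a given ordering in $O(n^2\alpha(n))$ time, where $\alpha$ is the inverse Ackermann function.

The *Fused-Universe* algorithm of Döring, Malanowski, and Neubert reads all winners off one diagram [DMN26]. It performs graph searches for each edge, and its runtime is shown to be polynomial. Both works leave open how to obtain the exact union of all River diagrams. We know of no later improvement.

## Computational Complexity

Our sequential bounds refer to the *word RAM*. A margin occupies one memory cell, and arithmetic, bitwise operations, and table lookups on $O(\log n)$-bit words take constant time.

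The class NC contains the problems that polynomially many processors can solve in polylogarithmic time. The class $\mathrm{AC}^i$ consists of the problems with logspace-uniform circuits of polynomial size, unbounded fan-in, and depth $O(\log^i)$ in the input length. Directed reachability is complete for NL. We have

$$\mathrm{NL}\subseteq \mathrm{AC}^1\subseteq \mathrm{AC}^2\subseteq \mathrm{NC}\subseteq \mathrm{P}.$$

## River and the Goal of this Paper

We improve the main theorem of [Mal25] in two ways and identify a limit to its approach.

1. Given the edges sorted by margin, all River PUT winners and a winning diagram for each can be computed in $O(n^2)$ word-RAM time (Theorem 3.11). This is below the bound of [Mal25] for a single tiebreak.
2. Recognizing a River PUT winner is in $\mathrm{AC}^2$ (Theorem 3.15) and NL-hard (Proposition 3.16).
3. Recognizing an edge that occurs in some River diagram is NP-complete (Theorem 3.17).

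Our starting point is a simplified form of the diagrams in [Mal25, DMN26]. The sequential algorithm uses several known techniques: binary search on the time at which strong components merge [Tar83], path-based depth-first search [Gab00], arrays of best incoming edges [Tar77], and word-parallel graph search [CM96]. The algorithm of [Tar83] needs the whole graph in advance. Here, which edges exist depends on the strong components being computed, and overcoming this dependence is our main task.

The parallel algorithm resembles Lovász's algorithm for optimum branchings [Lov85] in using logarithmically many phases of path computations. River with a fixed tiebreak is an optimum branching problem with exponential weights. River PUT winners, however, need not be roots of optimum branchings, as an example in Section 3.1 shows.

# 2 Preliminaries

## 2.1 Basic Definitions

A preference profile $\mathbf P$ consists of the linear orders of $N$ voters over a set $A$ of $n\ge2$ alternatives. The *margin* $m(x,y)$ is the number of voters who prefer $x$ to $y$ minus the number who prefer $y$ to $x$. The *margin graph* has an edge $(x,y)$ whenever $x\ne y$ and $m(x,y)\ge0$. We call $x$ its *tail* and $y$ its *head*. Any two alternatives are joined by at least one edge.

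Let $q\le n^2$ be the number of distinct edge margins. The *round* of an edge is $t$ if its margin is the $t$-th largest of these values. A *descending ordering* lists the edges by nondecreasing round.

A *rooted tree* has all its edges directed away from the root. A *strong component* is a maximal set of vertices that can all reach each other. A path between two vertices of a strong component never leaves that component.

## 2.2 Definition of River

**Definition 2.1.** Given a descending ordering, *River* starts with the graph $(A,\emptyset)$ and considers the edges in that order. It accepts $(x,y)$ unless $y$ already has an incoming edge (*branching condition*) or there already is a path from $y$ to $x$ (*cycle condition*). The accepted edges form the *River diagram*.

Every intermediate diagram is a forest. The final diagram is a spanning rooted tree, because an edge between two of its roots would have been accepted. Its root is the winner.

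**Definition 2.2.** The set $\text{RV-PUT}(\mathbf P)$ consists of the alternatives that win River under at least one descending ordering.

# 3 Results

## Overview

We proceed in four steps:

1. Describe the winners as the survivors of a process without choices (Section 3.1).
2. Evaluate this process in quadratic time, by letting different parts of the graph run ahead of each other (Section 3.2).
3. Evaluate it in logarithmically many parallel phases (Section 3.3).
4. Prove the lower bounds (Section 3.4).

## 3.1 The Survivor Diagram

### The Survivor Process

**Definition 3.1.** Let $S_0=A$ and $H_0=(A,\emptyset)$. For $t\ge1$:

1. Obtain $H_t$ from $H_{t-1}$ by adding all edges of round $t$ whose heads lie in $S_{t-1}$.
2. Let $S_t$ contain each $v\in S_{t-1}$ that reaches, in $H_t$, the tail of every edge of round $t$ into $v$.

Nothing changes after round $q$. We call $H=H_q$ the *survivor diagram*.

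This is the semi-River process of [Mal25] without its cycle condition. The set $S_q$ plays the role of the alternatives that are not "fixedly dominated" in [DMN26].

Let $C_t(v)$ be the strong component of $v$ in $H_t$. Let $d(v)$ be the first $t$ with $v\notin S_t$, or $\infty$ if there is none. The definition gives two facts.

- **(F1)** An edge $(x,v)$ belongs to $H_t$ if and only if its round is at most $\min(t,d(v))$.
- **(F2)** If $v\in S_t$ and $(x,v)$ has round $r\le t$, then $x\in C_r(v)$.

As an example, give the cycle $x\to y\to z\to x$ margin 6, the edge $(w,x)$ margin 4, and the edges $(y,w)$ and $(z,w)$ margin 2. Only $x$ drops out, so $S_3=\{w,y,z\}$. The unique maximum-weight branching is rooted in $w$.

**Lemma 3.2.** Every River diagram is a subgraph of $H$, and its root lies in $S_q$.

*Proof.* Let $F_t$ be the River forest after all edges of round at most $t$. We show by induction that $F_t\subseteq H_t$ and that its roots lie in $S_t$. This is clear for $t=0$.

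The head of an edge accepted in round $t$ is a root of $F_{t-1}$, so the edge belongs to $H_t$. If $v$ is a root of $F_t$, then $v\in S_{t-1}$, and every edge $(x,v)$ of round $t$ was rejected by the cycle condition. Hence $v$ reaches $x$ in $F_t\subseteq H_t$, and $v\in S_t$. ∎

### Every Survivor Has a River Diagram

**Definition 3.3.** A spanning rooted tree $T\subseteq H$ is *nested* if, for every $t$ and every strong component $C$ of $H_t$, the induced graph $T[C]$ is a spanning rooted tree of $C$ with all edges in $H_t$.

**Lemma 3.4.** Every nested tree $T$ is a River diagram.

*Proof.* As in [Mal25], put the edges of $T$ first within each round. We show by induction along this ordering that River accepts exactly the edges of $T$. An edge of $T$ is accepted because all previously accepted edges lie in $T$.

Let $(x,v)\notin T$ have round $t$. If $v$ has an incoming tree edge of round at most $t$, the branching condition applies. Otherwise, either $v$ is the root of $T$ or its incoming tree edge has a later round.

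If $v$ has an incoming tree edge of a later round, then $v\in S_t$ by (F1), and so $x\in C_t(v)$ by (F2). Since $v$ has no incoming tree edge in $H_t$, it is the root of $T[C_t(v)]$. Thus the accepted edges contain a path from $v$ to $x$, and the cycle condition applies.

The same argument covers the root of $T$ provided that it lies in $S_q$. We therefore make this part of Definition 3.3: **the root of a nested tree is required to lie in $S_q$.** ∎

The strong components of $H_0,\dots,H_q$ are pairwise nested or disjoint. They form the *hierarchy*, which has at most $2n-1$ sets. A nonsingleton set is *born* in the first round $t$ in which it is a strong component. Its *children* are the strong components of $H_{t-1}$ that it contains.

**Lemma 3.5.** Every $w\in S_q$ is the root of a nested tree. Given $d$ and the hierarchy with its birth rounds, such trees for all $w\in S_q$ can be computed in $O(n^2)$ total time.

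*Proof.* By Lemma 3.2, $H$ contains a spanning tree rooted in $S_q$. So exactly one strong component of $H$ has no entering edge, and this component meets $S_q$. Any two members of $S_q$ are joined by an edge, so by (F2) they all lie in this component. Call $w$ its *entry*. For every other strong component of $H$, select one entering edge of $H$ and call its head the entry. These edges form a rooted tree on the components.

Now process the hierarchy from the top. Let $C$ be born in round $t$ and have entry $e$. Contracting its children in $H_t[C]$ gives a strongly connected graph. Select a spanning tree of this graph, rooted in the child containing $e$. That child inherits the entry $e$. The entry of each other child is the head of its selected edge.

By induction from the bottom, the edges selected inside $C$ form a spanning tree of $C$ that is rooted in its entry and contained in $H_t$. So the result is a nested tree with root $w$.

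For the runtime, note that each pair of alternatives lies in different children of at most one set. Hence all contracted graphs can be built in $O(n^2)$ time. In each of them, keep only an in-tree and an out-tree with a common root. The graphs stay strongly connected and have $O(n)$ edges in total. We also fix the edges between components of $H$ and tabulate, for each set, which child contains which alternative. After this $O(n^2)$ preprocessing, each root $w$ takes $O(n)$ time. ∎

The three lemmas give the following characterization.

**Theorem 3.6.** For every profile, $\text{RV-PUT}(\mathbf P)=S_q$.

Strong components can be maintained under edge insertions in $O(n^2\log n)$ total time [BFGT16]. Theorem 3.6 therefore already yields an $O(n^2\log n)$ algorithm. We now remove the logarithm.

## 3.2 The Algorithm to Compute River PUT Winners

### Clusters and Clocks

We maintain a partition of $A$ into *clusters*. Each cluster $Z$ has a *clock* $r(Z)$ and is a strong component of $H_{r(Z)}$. An alternative has the clock of its cluster. Initially, all clusters are singletons with clock 0.

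A member $v$ of $Z$ is *living* if $v\in S_{r(Z)}$. For living $v$, let $b(v)$ be the least round of an edge into $v$ from outside $Z$. For all other $v$, let $b(v)=d(v)$. Let $f(Z)$ be the minimum of $b(v)$ over the living members of $Z$. Empty minima are $\infty$.

Every living $v\in Z$ satisfies

$$r(Z)<b(v)\le d(v). \tag{1}$$

The first inequality follows from (F2). The second holds because all edges into $v$ before round $b(v)$ come from $Z$, which stays strongly connected.

For $t>r(Z)$, define

$$\mathrm{In}_t(Z)=\{x\notin Z : x\text{ has an edge of }H_{\min(t,f(Z))}\text{ into }Z\}.$$

No edge of $H$ enters $Z$ in a round strictly between $r(Z)$ and $f(Z)$. So $\mathrm{In}_t(Z)$ grows with $t$ and takes at most two values, one for $t<f(Z)$ and one for $t\ge f(Z)$.

A set is *$t$-connected* if it lies in one strong component of $H_t$. A union $Y$ of clusters with clocks below $t$ is *$t$-closed* if, for each cluster $Z\subseteq Y$, every element of $\mathrm{In}_t(Z)$ lies in $Y$ or has clock at least $t$.

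**Lemma 3.7.** Let $Y$ be $t$-connected and $t$-closed, and let $f(Z)\ge t$ for all its clusters. Then $Y$ is a strong component of $H_t$. A living $v\in Y$ belongs to $S_t$ if and only if no edge of round $t$ enters $v$ from outside $Y$.

*Proof.* Assume towards contradiction that the strong component $C$ of $H_t$ containing $Y$ is larger than $Y$. Then some $x\in C\setminus Y$ has an edge of $H_t$ into a cluster $Z\subseteq Y$. Since $f(Z)\ge t$, we have $x\in\mathrm{In}_t(Z)$. So $x$ has clock at least $t$, and its cluster contains $C$. This is impossible, because that cluster is disjoint from $Y$.

By (1), every living $v\in Y$ belongs to $S_{t-1}$. The second statement follows from Definition 3.1. ∎

Under these hypotheses we may *advance $Y$ to $t$*, which makes $Y$ one cluster with clock $t$. The advance is *idle* if $Y$ is a single cluster with $f(Y)>t$. Then only its clock changes. Every other advance is an *event*. An event merges clusters or ends the life of an alternative, so there are at most $2n-1$ events.

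**Lemma 3.8.** Given a descending ordering, we can maintain the clusters, the living alternatives, $b$, $f$, and bit vectors for both values of $\mathrm{In}_t(Z)$ in $O(n^2)$ total time over all events.

*Proof.* List the incoming edges of each alternative by round. A living alternative keeps a pointer to its first edge from outside its cluster. These pointers only move forward. They determine $b$ and, by Lemma 3.7, who remains living.

For each cluster $Z$, keep an array $\mu_Z$. The entry $\mu_Z[x]$ is the least round of an edge $(x,v)$ with $v\in Z$ and round at most $b(v)$. The values $b(v)$ never decrease, so each edge is entered once. Merging $k$ clusters takes $O(kn)$ time by pointwise minima, and the values $k$ sum to $O(n)$.

By (F1) and (1), an alternative $x\notin Z$ is in $\mathrm{In}_t(Z)$ exactly if $\mu_Z[x]\le\min(t,f(Z))$. Thus all remaining work takes $O(n)$ time per event. ∎

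### Groups

We find sets to advance by binary search on $t$, and we remember the connections discovered on the way.

Let $L=\lceil\log_2q\rceil$. A *threshold* is an integer $t\in\{1,\dots,2^L\}$. Its *level* is the largest $j$ such that $2^j$ divides $t$, and its *window* is $[t-2^j,t)$. Windows of the same level are disjoint. For $t<2^L$, put $t^+=t+2^j$. The window of $t^+$ contains $[t-2^j,t^+)$.

The clusters with clocks in the window of $t$ are partitioned into *$t$-groups*, which we regard as sets of alternatives. A cluster that starts in or enters the window forms a group by itself. The algorithm may unite groups. A group disappears when its clocks leave the window. We will see that they all leave it together.

A group receives a *record* only when the algorithm first touches it. The record of a $t$-group $Y$ holds its size, bit vectors for $Y$ and for a set $I(Y)$, and a *cursor* that points to a word of these vectors. It is maintained as follows.

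- A new record belongs to a single cluster $Z$ and has $I(Z)=\mathrm{In}_t(Z)$.
- When groups are united, so are their vectors.
- When an event creates or changes a cluster $Z$ inside a recorded group $Y$ that persists, we add $\mathrm{In}_t(Z)$ to $I(Y)$.

In all three cases the cursor is set to the first word.

### Building the Algorithm

In the following procedure, $U$ always denotes the current set of alternatives in $X$ with clock below $t$. The operation Lookup$(Y)$ moves the cursor of $Y$ forward to the first word, starting with the current one, in which $(I(Y)\cap U)\setminus Y$ is nonempty. It returns an element from that word, or fails if there is no such word.

```
FindSource(X, t)
  start with an empty stack
  loop
    if the stack is empty then
      if U is empty then return none
      push the t-group of any alternative in U
    Y ← top of the stack
    if Lookup(Y) returns an alternative x then
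      Y' ← the t-group of x
      if Y' is on the stack then unite Y' with all groups above it
      else push Y'
    else if Y is a single cluster with f(Y) > t then
      advance Y to t and pop it
    else return Y
```

The main algorithm repeats *passes*, each of which searches for one event.

```
AllWinners
  repeat
    X ← A;  a ← 0
    for j = L down to 0 do
      t ← a + 2^j;  Y ← FindSource(X, t)
      if Y = none then
        if j = L then output the living alternatives and stop
        a ← t
      else if Y is a single cluster then
        advance Y to f(Y) and start the next pass
      else X ← Y
    advance X to a + 1
```

### Proof of Correctness and Runtime

**Lemma 3.9.** The algorithm maintains the following invariants.

- **(a)** Every $t$-group is $t$-connected. If $t<2^L$, it is contained in a $t^+$-group.
- **(b)** For a recorded $t$-group $Y$, every element of $I(Y)$ has an edge of $H_t$ into $Y$. For each cluster $Z\subseteq Y$ we have $\mathrm{In}_t(Z)\subseteq I(Y)$, and the elements of $\mathrm{In}_t(Z)$ before the cursor lie in $Y$ or have clock at least $t$.
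- **(c)** Put $h=a+2^{j+1}$ during the call of FindSource in an iteration $j<L$, and $h=a+1$ at the last line of a pass. Then $X$ is an $h$-closed $h$-group with at least two clusters, and all its clocks lie in $[a,h)$.
- **(d)** Every advance satisfies the hypotheses of Lemma 3.7. The advanced clusters have a common clock. They lie in a common $t$-group for every $t$ whose window contains this clock.

*Proof.* We use induction over the steps of the algorithm. In iteration $j$, the number $a$ is a multiple of $2^{j+1}$. So $t$ has level $j$, and $h=t^+$ if $j<L$. The clocks in $U$ lie in the window of $t$. By (a) and (c), every group on the stack lies inside $X$.

*Lookups.* Suppose the cursor passes some $x\in\mathrm{In}_t(Z)\setminus Y$. If $x\in X$, then $x\notin U$, so its clock is at least $t$. If $x\notin X$, then $j<L$ and $x\in\mathrm{In}_h(Z)$, so its clock is at least $h$ by (c). This preserves (b). In particular, a failed lookup proves that $Y$ is $t$-closed.

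*Unions.* By (b), every group on the stack other than the bottom one has an edge of $H_t$ into the group beneath it. An edge from $Y'$ into the top group therefore closes a cycle through all groups being united. Their union is $t$-connected and lies in $X$, so (a) is preserved. The rules for records preserve (b).

*Advances of one cluster.* An idle advance follows a failed lookup, so Lemma 3.7 applies. If FindSource returns a single cluster $Y$, then $Y$ is $t$-closed and $f(Y)\le t$. Hence $Y$ is also $f(Y)$-closed, and Lemma 3.7 applies again.

*Invariant (c).* Idle advances to $t<h$ keep $X$ an $h$-closed $h$-group. If FindSource returns none, all clocks of $X$ lie in $[t,h)$. If it returns several clusters, they form a $t$-closed $t$-group with clocks in $[a,t)$. In both cases (c) holds at the next stage.

*The last line.* By (c), all clocks in $X$ equal $a$. By (1), all its clusters have $f\ge a+1$, so Lemma 3.7 applies. Suppose the window of a threshold $t$ of level $j$ contains $a$. Then bit $j$ of $a$ is zero, and $t$ was the threshold of iteration $j$. That iteration replaced $X$ by a $t$-group, and $X$ has not grown since. This proves (d).

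*The effect on groups.* Let $Y$ be advanced to $s$, and consider a $t$-group containing it. If $t\le s$, this group equals $Y$, because it is $t$-connected and $Y$ is a strong component of $H_s$. It disappears as a whole. If $t>s$, the new clock is still in the window, so the group persists as the same set. Any new group is a single cluster. Hence (a) and (b) are preserved. ∎

**Lemma 3.10.** Given a descending ordering, AllWinners can be implemented in $O(n^2)$ word-RAM time.

*Proof.* We store $\lceil\log_2n\rceil$ bits per word. An operation on whole bit vectors then costs $O(n/\log n)$. A table of size $O(n)$ finds a set bit of a word in constant time. Note that $L=O(\log n)$. There are at most $2n$ passes, since every pass but the last ends with an event.

**Claim 1.** There are $O(n\log n)$ record creations, pairwise unions, and idle advances.

The vertex sets that occur as clusters are nested or disjoint, so there are at most $2n-1$ of them. We show that each such set $Z$ receives at most one new record per level.

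Suppose it receives one for a threshold $t$ of level $j<L$. By Lemma 3.9, $Z$ is then a proper subset of the $t^+$-connected set $X$. As long as $Z$ is a cluster, its clock must therefore stay below $t^+$. Its $t$-group disappears only when its clock reaches $t$, and $[t,t^+)$ meets no window of level $j$. For $j=L$, the group disappears only at the final clock $2^L$.

So at most $(2n-1)(L+1)$ records are created. Each pairwise union and each idle advance removes at least one recorded group. This proves the claim.

**Claim 2.** FindSource performs $O(n^2)$ loop iterations in total.

By Claim 1, it suffices to count pushes. Their number equals the number of pairwise unions, plus the number of idle advances, plus the sum of the stack heights at the returns.

When a call returns $Y$, the other groups on its stack are disjoint from $Y$, and all later calls of the same pass work inside $Y$. The stack heights at the returns of one pass therefore sum to at most $n+L+1$. This proves the claim.

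It remains to account for the data structures.

*Clocks.* For each $j$, keep a bit vector $B_j$ of the alternatives whose clock has bit $j$ set. At level $j$ we have $U=X\setminus B_j$, so each word of $U$ is available in constant time. An event updates $L+1$ of these vectors. An idle advance sets one bit of one cluster's clock and may clear lower bits. We charge the clearing of a bit to its setting. In total, this takes $O(n\log n)$ vector operations.

*Records and lookups.* An event affects at most one group per level. By Claim 1, there are thus $O(n\log n)$ vector operations on records and $O(n\log n)$ cursor resets. Between two resets, a cursor moves over $O(n/\log n)$ words. Apart from these moves, a lookup takes constant time. Handling an empty stack takes one vector operation. This happens once per call and at most once per idle advance.

*Finding a group.* Each alternative points to its cluster. Each cluster keeps, for every level, a pointer to a record of its group if one exists. A merged cluster inherits these pointers by Lemma 3.9(d). Each record points directly to the current record of its united group. On a union we relabel the smaller collection of records, which costs $O(n\log^2n)$ in total. Removing the pointers of groups that disappear costs $O(L+1)$ per advance. Finding a group now takes constant time. A flag tells whether it is on the stack, and a comparison of sizes tells whether it is a single cluster.

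Altogether, there are $O(n\log n)$ vector operations and cursor sweeps, each of cost $O(n/\log n)$, and $O(n^2)$ further steps. Lemma 3.8 covers the remaining work of the events. ∎

**Theorem 3.11.** Given the margin graph and any descending ordering, a deterministic word-RAM algorithm computes $\text{RV-PUT}(\mathbf P)$ and a winning River diagram for every winner in $O(n^2)$ total time. Given only the margins, the runtime is $O(n^2+N)$, and it is $O(n^2)$ if $N\le n^{O(1)}$.

*Proof.* By Lemmas 3.9 and 3.10, AllWinners stops after $O(n^2)$ time with all clocks equal to $2^L\ge q$. Its output is $S_q$, which is the winning set by Theorem 3.6. At this point $b=d$.

Clusters merge only in the last line of a pass, from a common clock $a$ to $a+1$. So the merging events give exactly the hierarchy and its birth rounds. Lemmas 3.4 and 3.5 provide the diagrams.

Finally, edge margins are integers between $0$ and $N$. Counting sort orders them in $O(n^2+N)$ time, and radix sort does so in $O(n^2)$ time if $N\le n^{O(1)}$. ∎

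## 3.3 Computing River PUT Winners in Parallel

The survival of one alternative can add an edge that lets another alternative survive, and so on. We shortcut such chains. The key observation is that a component of size at most $2k$ cannot contain two disjoint components of size greater than $k$.

### Improving an Estimate

An *estimate* is a function $\ell\colon A\to\{1,\dots,q,\infty\}$ with $\ell\le d$. Let $K_t$ consist of the edges $(x,v)$ of round at most $\min(t,\ell(v))$. By (F1), $K_t\subseteq H_t$. The estimate is *$k$-accurate* if, for all $v$ and $0\le t\le q$,

$$v\in S_t\ \text{ and }\ |C_t(v)|\le k\quad\Longrightarrow\quad \ell(v)>t.$$

**Definition 3.12.** A *phase* performs the following steps for every $c\in A$ in parallel.

1. Let $\ell_c(v)$ be the least round $r\ge\ell(v)$ in which some edge into $v$ has a tail that $c$ does not reach in $K_r$. If there is none, let $\ell_c(v)=\infty$.
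2. Build a directed graph $\Gamma_c$ with a state $[v,t]$ for each $v\in A$ and $0\le t\le q$. For each edge $(u,v)$ of round $r$ and each $t$, add the arc $[v,t]\to[u,\max(t,r)]$ if
   - $r\le\ell(v)$, or
   - $t\le\ell(v)$ and $r\le\ell_c(v)$.
3. Call $v$ *anchored at $c$* if some state $[v,t]$ with $t\le\ell(v)$ is reachable from $[c,0]$.

The new value $\ell'(v)$ is the maximum of $\ell(v)$ and all $\ell_c(v)$ for which $v$ is anchored at $c$.

Intuitively, the state $[v,t]$ asserts that $v$ reaches $c$ by round $t$. From then on, $v$ can use all paths that start in $c$.

**Lemma 3.13.** If $\ell$ is an estimate, then so is $\ell'$.

*Proof.* We first show:

$$\text{if } v \text{ reaches } c \text{ in } H_t \text{ for some } t\le\ell(v), \text{ then } \ell_c(v)\le d(v). \tag{2}$$

We may assume that $r=d(v)$ is finite. Then $r\ge\ell(v)\ge t$, and some edge $(x,v)$ of round $r$ has a tail that $v$ does not reach in $H_r$. Since $v$ reaches $c$ in $H_r$, the alternative $c$ does not reach $x$ in $H_r$ or in $K_r$. Hence $\ell_c(v)\le r$.

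Next, if $[v,t]$ is reachable from $[c,0]$, then $v$ reaches $c$ in $H_t$. This follows by induction along a path in $\Gamma_c$. The edge $(u,v)$ behind an arc has round at most $d(v)$, either by $\ell\le d$ or by (2), and so it belongs to $H$.

Applying (2) to the anchored alternatives gives $\ell'\le d$. ∎

**Lemma 3.14.** If $\ell$ is a $k$-accurate estimate, then $\ell'$ is $2k$-accurate.

*Proof.* Let $w\in S_{t^*}$ with $t^*\le q$, and let $C=C_{t^*}(w)$ have size at most $2k$. We must show $\ell'(w)>t^*$. We may assume $\ell(w)\le t^*$, and therefore $|C|>k$.

Consider the components $C_t(u)$ with $u\in C$ and $t\le t^*$ that have more than $k$ elements. They are subsets of $C$, so any two intersect. Thus they form a chain. Choose $c$ in the smallest one, and write $R_t=C_t(c)$. Accuracy of $\ell$ gives:

$$u\in C\cap S_t\ \text{ and }\ \ell(u)\le t\le t^*\quad\Longrightarrow\quad u\in R_t. \tag{3}$$

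In the following claims, $t\le t^*$.

**Claim 1.** For $t\ge1$, every edge of $H_t$ with head in $R_t\setminus R_{t-1}$ belongs to $K_t$.

Let the edge have head $u$ and round $r\le t$. Then $u\in S_{r-1}$ and $u\notin R_{r-1}$. By (3), $\ell(u)\ge r$.

**Claim 2.** The alternative $c$ reaches all of $R_t$ in $K_t$.

We use induction, starting with $R_0=\{c\}$. Take a path in $H_t$ from $c$ to $u\in R_t$. Its last vertex in $R_{t-1}$ is reachable from $c$ in $K_{t-1}$. All later edges belong to $K_t$ by Claim 1.

**Claim 3.** If $u\in C\cap S_t$ and $\ell(u)\le t$, then $u\in R_{\ell(u)}$ and $\ell_c(u)>t$.

The first part is (3) for round $\ell(u)$. For $\ell(u)\le r\le t$, every edge of round $r$ into $u$ has its tail in $C_r(u)=R_r$ by (F2). Claim 2 gives the second part.

**Claim 4.** For every $u\in R_t$, some state $[u,t']$ with $t'\le t$ is reachable from $[c,0]$.

We again use induction, the case $t=0$ being clear. Let $u\in R_t\setminus R_{t-1}$, and take a path in $H_t$ from $u$ to $c$. Let $(y,z)$ be its first edge with head in $R_{t-1}$, and let $r\le t$ be the round of this edge.

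If $r\le\ell(z)$, the induction hypothesis gives a reachable state $[z,t']$ with $t'\le t-1$. An arc of the first kind leads to $[y,\max(t',r)]$.

Otherwise $\ell(z)\le r-1$. Since $(y,z)$ belongs to $H$, we have $z\in S_{r-1}$. Claim 3 gives $z\in R_{\ell(z)}$ and $\ell_c(z)\ge r$. By the induction hypothesis for round $\ell(z)<t$, some $[z,t']$ with $t'\le\ell(z)$ is reachable. An arc of the second kind leads to $[y,\max(t',r)]$.

In both cases, the edges from $u$ to $y$ belong to $K_t$ by Claim 1. Following them backwards with arcs of the first kind proves the claim.

Finally, Claim 3 gives $w\in R_{\ell(w)}$ and $\ell_c(w)>t^*$. By Claim 4, $w$ is anchored at $c$. Hence $\ell'(w)>t^*$. ∎

### The Parallel Runtime

**Theorem 3.15.** Given a profile $\mathbf P$ and an alternative $w$, deciding whether $w\in\text{RV-PUT}(\mathbf P)$ is in $\mathrm{AC}^2$, and hence in NC.

*Proof.* Margins and rounds are obtained by counting and comparing, which takes logarithmic depth.

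Initially, let $\ell(v)$ be the least round of an edge into $v$, or $\infty$ if there is none. This is an estimate, because $v$ can only drop out in a round in which it has an incoming edge. It is 1-accurate by (F2).

By Lemmas 3.13 and 3.14, after $\lceil\log_2n\rceil$ phases we have an $n$-accurate estimate. Then $\ell(w)=\infty$ if and only if $w\in S_q$, and Theorem 3.6 applies.

A phase computes reachability first in the graphs $K_t$ and then in the graphs $\Gamma_c$. These are polynomially many graphs of polynomial size, so repeated Boolean matrix squaring takes depth $O(\log n)$. With rounds and estimates stored in unary, all other steps of a phase take constant depth. The phases have total depth $O(\log^2n)$, and the circuits are logspace-uniform. ∎

## 3.4 Lower Bounds

We build profiles with McGarvey's construction [McG53]. Let $R$ be any ordering of $A\setminus\{x,y\}$. The two ballots $x\succ y\succ R$ and $R^{\mathrm{rev}}\succ x\succ y$ add 2 to $m(x,y)$ and cancel on all other pairs. Thus we can prescribe bounded even margins in logarithmic space. Pairs that we do not mention have margin 0.

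### Winners

**Proposition 3.16.** Every deterministic algorithm that computes $\text{RV-PUT}(\mathbf P)$ from the matrix of margins reads at least $\binom n2$ entries in the worst case, even for two voters. Moreover, deciding whether $w\in\text{RV-PUT}(\mathbf P)$ is NL-hard.

*Proof.* If all margins are zero, every alternative wins. If the only positive margin is $m(x,y)=2$, then $y$ loses. Both cases arise with two voters. So on the zero matrix, the algorithm must inspect every pair.

For NL-hardness, take a loopless directed graph $D$ with distinct vertices $s$ and $z$. Subdivide all edges, so that no two are antiparallel, and add an alternative $w$. Give margin 4 to the edges of $D$ and to $(w,s)$ and $(z,w)$. Give margin 2 to $(w,v)$ for all other vertices $v$.

The only edge into $w$ is $(z,w)$, which has round 1. By Theorem 3.6, $w$ wins if and only if $s$ reaches $z$ in $D$. ∎

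### The Union of All River Diagrams

**Theorem 3.17.** Given a profile and an edge $e$, deciding whether $e$ belongs to some River diagram is NP-complete. This holds even if all edge margins lie in $\{0,2,4,6\}$.

*Proof.* A descending ordering is a certificate, so the problem is in NP.

The following problem is NP-complete [FHW80]: given a directed graph $D$ and four distinct terminals $s_1,t_1,s_2,t_2$, are there vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$?

Delete all loops, all edges into $s_1$ or $s_2$, and all edges out of $t_1$ or $t_2$. Subdivide the remaining edges. This does not change the answer. We may assume that $t_2$ has an incoming edge. Assign

- margin 6 to the edges of $D$ and to $(t_1,s_1)$,
- margin 4 to $(s_1,v)$ for every nonterminal $v$ with $(s_1,v)\notin D$,
- margin 2 to $e=(t_2,s_1)$.

Suppose the disjoint paths exist. Put their edges first in the ordering, so that River accepts them all. The edge $(t_1,s_1)$ is then rejected by the cycle condition. When $e$ is considered, $s_1$ and $s_2$ are both still roots, and $t_2$ lies in the tree of $s_2$. So $e$ is accepted.

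Conversely, suppose $e$ is accepted under some ordering. Then $s_1$ is a root until $e$ is considered. Let $F$ be the forest after the edges of margin 6. The edge $(t_1,s_1)$ must have been rejected by the cycle condition. Hence $F\subseteq D$, and $F$ contains a path from $s_1$ to $t_1$.

Let $u$ be the root of the tree of $F$ that contains $t_2$. We have $u\ne s_1$, since $e$ is accepted, and $u\ne t_1$, since $t_1$ is not a root. Also $u\ne t_2$, because $t_2$ has an incoming edge of margin 6 and no such edge can close a cycle.

Assume towards contradiction that $u$ is a nonterminal. The edge $(s_1,u)$ cannot close a cycle, because $s_1$ is a root when it is considered. If it had margin 6, then $u$ would not be a root of $F$. So it is the only edge of margin 4 into $u$, and it is accepted. This creates a path from $s_1$ to $t_2$, which contradicts the acceptance of $e$.

Therefore $u=s_2$. The two required paths lie in different trees of $F$, so they are disjoint. ∎

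# 4 Conclusions & Outlook

## Conclusions

From sorted margins, a word RAM finds all River PUT winners and a certificate for each in time linear in the size of the margin graph. The winners can also be found in polylogarithmic parallel time. Unless NC = P, this is impossible for Ranked Pairs even with a fixed tiebreak [CLP18].

Malanowski conjectured that the semi-River process can be modified to keep exactly the edges that occur in some River diagram [Mal25]. The same goal is raised in [DMN26]. By Theorem 3.17, no such modification runs in polynomial time unless P = NP.

## Future Work

The exact parallel complexity of River with PUT remains open between NL and $\mathrm{AC}^2$. Our quadratic algorithm uses both sorted margins and word-level parallelism, and we do not know whether the same bound holds without them. It would also be interesting to determine the complexity of computing the probability that an alternative wins under a uniformly random tiebreak.

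# Bibliography

- **[BF12]** M. Brill and F. Fischer. The price of neutrality for the ranked pairs method. *AAAI*, 2012.
- **[BFGT16]** M. A. Bender, J. T. Fineman, S. Gilbert, and R. E. Tarjan. A new approach to incremental cycle detection and related problems. *ACM Transactions on Algorithms* 12, 2016. arXiv:1112.0784.
- **[CLP18]** T. Csar, M. Lackner, and R. Pichler. Computing the Schulze method for large-scale preference data sets. *IJCAI*, 2018. arXiv:2505.12976.
- **[CM96]** J. Cheriyan and K. Mehlhorn. Algorithms for dense graphs and networks on the random access computer. *Algorithmica* 15, 1996.
- **[DBH26]** M. Döring, M. Brill, and J. Heitzig. The River voting method. *AAAI*, 2026. arXiv:2504.14195.
- **[DMN26]** M. Döring, J. Malanowski, and S. Neubert. Cost-free neutrality for the River method. *AAAI*, 2026. arXiv:2512.14409.
- **[FHW80]** S. Fortune, J. Hopcroft, and J. Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science* 10, 1980.
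- **[Gab00]** H. N. Gabow. Path-based depth-first search for strong and biconnected components. *Information Processing Letters* 74, 2000.
- **[Lov85]** L. Lovász. Computing ears and branchings in parallel. *FOCS*, 1985.
- **[Mal25]** J. M. Malanowski. Conquering the multiverse: The River voting method with efficient parallel universe tiebreaking. Bachelor's thesis, University of Potsdam. arXiv:2512.16414, 2025.
- **[McG53]** D. C. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica* 21, 1953.
- **[Tar77]** R. E. Tarjan. Finding optimum branchings. *Networks* 7, 1977.
- **[Tar83]** R. E. Tarjan. An improved algorithm for hierarchical clustering using strong components. *Information Processing Letters* 17, 1983.
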